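\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof of the Target Sample Complexity Bound\\ for Caulking Pre-Trained Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Caulking adapts a pre-trained model to a new task by fitting an adapter between a frozen feature extractor and a frozen head. Fukuchi, Hataya, and Matsui showed that, for an $\alpha$-H\"older head and a $\beta$-complex adapter class, least squares attains the error $n^{-2\alpha\beta/(2\alpha\beta+1)}$ up to logarithms. However, their proof rests on an oracle inequality that takes several pages of empirical process estimates. In this paper, we prove their theorem from the definitions in less than a page, using one exponential moment and Jensen's inequality. The argument follows the approach of Barron, Cover, and Zhang. We apply it to the {\em capped} squared error and round to a finite cover with a multiplicative loss, so that neither the range nor the variance of the excess loss has to be estimated. The same proof covers covariate-dependent noise, binary classification, and, after clipping the output, unbounded adapter classes.
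\end{abstract}

\section{Introduction}
A common way to reuse a pre-trained model is to freeze most of it and train a small component on the downstream data.
\citet{fukuchi2026caulking} formalized this practice as {\em caulking}, in order to explain why better pre-trained models need fewer downstream examples.
Their main theorem concerns the least squares fit $f_n$ of an adapter to $n$ observations from a target distribution $Q$, and bounds its squared error by
\begin{align}
  \E[E_Q(f_n)] \le C n^{-\frac{2\alpha\beta}{2\alpha\beta+1}}\polylog(n). \label{eq:rate}
\end{align}
Here, $\alpha$ is the H\"older exponent of the frozen head, and $\beta$ is large when the required adapter is simple.
Pre-training that simplifies the adapter thus improves the exponent of $n$.

However, the proof of \eqref{eq:rate} is long.
It compares the population error with the empirical error, and then controls the empirical error through its correlation with the noise.
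Each stage has its own normalized process, maximal inequality, and quadratic inequality to solve.
This leads to the question we study:
\begin{quote}
  Can \eqref{eq:rate} be obtained directly from the definition of sub-Gaussian noise, without any concentration theorem?
\end{quote}

\paragraph{Contributions.}
We answer this question affirmatively with a complete proof of \eqref{eq:rate}, given in Section~\ref{sec:proof}.
Two choices keep it short.
First, we estimate the capped error $\E\min\{(f-f^*)^2,B^2\}$, where $f^*$ is the regression function.
The sub-Gaussian condition controls this quantity in a single line that handles the noise and the random design together.
Second, when we round $f_n$ to a finite cover, we accept a factor $1+1/n$ in its residual sum of squares.
Minimality of $f_n$ then controls the rounding error, however large the predictions or the noise may be.
Boundedness is used only at the end, to remove the cap.

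The exponential moment method itself is not new, and Section~\ref{sec:related} identifies what we borrow.
Our contribution is to reduce the whole proof to these two steps.
Nothing is lost in the statement: we keep the estimator and the rate, and we allow a larger caulking error and noise that depends on the covariates.

Appendix~\ref{sec:missing} proves the supplementary statements. The main proof uses none of them.

\section{Related Work}\label{sec:related}

\paragraph{Oracle Inequalities via the Empirical Norm.}
\citet{fukuchi2026caulking} derive \eqref{eq:rate} from an oracle inequality of the type in \citet[Lemma~4]{schmidthieber2020} and \citet{hayakawa2020}.
They prove it through the two stages described above, with Bernstein's moment bound and an additional maximal inequality for sub-gamma variables.
Their subsequent work on meta-learning builds on the same type of inequality~\citep{fukuchi2026meta}.
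We retain their observation that a H\"older head carries covers and approximations from adapters to predictors, and we replace all of the probabilistic argument.

\paragraph{Concentration of the Excess Loss.}
A shorter classical route treats the excess loss as a whole.
One bounds its range, bounds its variance by its mean, applies a Bernstein-type inequality over a cover, and integrates the tail~\citep{barron1991,gyorfi2002}.
Unbounded noise requires an additional truncation or moment calculation.
Offset Rademacher complexity~\citep{liang2015} offers another route, through symmetrization and contraction.
Our proof needs none of these steps.
The heavier tools do have a wider scope, since they can accommodate empirical covering numbers; \citet{li2026} give a recent oracle inequality of this kind for sub-Gaussian noise.
Caulking supplies a uniform cover, so that scope is not needed here.

\paragraph{Exponential Moment Methods.}
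This is the closest line of work.
The idea of normalizing an exponentiated loss difference and summing it over a discrete class comes from \citet{barroncover1991}, and was developed for general losses by \citet{zhang2006}.
The exponential moment bound for the squared loss under sub-Gaussian noise is a standard instance of the central condition~\citep{vanerven2015}.
\citet{zhang2022} uses such a calculation to control the error of truncated predictions in Thompson sampling.
The first step of our proof, and its use of Jensen's inequality, come from these works.
In its general form, the method bounds an annealed risk by an information complexity, and converts this into an excess risk bound using central and witness conditions~\citep{grunwald2020}.
For least squares over an infinite class, a discretization argument must be added.
In our proof, the cap reduces the conversion to the inequality $e^x\ge 1+x$, and the discretization needs no envelope or Lipschitz bound for the loss.

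\section{Learning with a Pre-trained Model via Caulking}\label{sec:setup}
The framework in this section, and the definitions in the next, are due to \citet{fukuchi2026caulking}.

\paragraph{Notations.}
We write $\norm{g}_\infty=\sup_z\norm{g(z)}$ for a function $g$ with values in a normed space, and $N(\delta,\cG)$ for the least number of $\norm{\cdot}_\infty$-balls of radius $\delta$ that cover $\cG$.
The symbol $\polylog$ stands for a fixed power of $\ln(e+s)$, where $s$ is the sum of its arguments.

\paragraph{Problem Setup.}
The target sample $(X_1,Y_1),\dots,(X_n,Y_n)$ consists of independent copies of a pair $(X,Y)\in\cX\times\mathbb{R}$ with law $Q$, where
\begin{align*}
  Y=f^*(X)+\xi,\qquad \E[\xi\mid X]=0.
\end{align*}
Let $Q_X$ be the law of $X$.
The error of a predictor $f$, and its version capped at a level $B>0$, are
\begin{align*}
  E_Q(f)=\int (f-f^*)^2\,dQ_X,\qquad R_B(f)=\int\min\{(f-f^*)^2,B^2\}\,dQ_X.
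\end{align*}

\paragraph{Caulking.}
A pre-trained model is a pair of fixed maps, a feature extractor $g_e:\cX\to\cZ_i$ and a head $g_h:\cZ_o\to\mathbb{R}$, where $\cZ_o$ carries a norm.
An adapter $g:\cZ_i\to\cZ_o$ determines the predictor $f_g=g_h\circ g\circ g_e$.
\begin{definition}[Caulkability]
  For a class $\cG$ of adapters, $f^*$ is $(\epsilon,\cG)$-caulkable by $(g_h,g_e)$ if $\inf_{g\in\cG}\norm{f_g-f^*}_{L^2(Q_X)}\le\epsilon$.
\end{definition}

\paragraph{Empirical Caulking.}
The learner chooses an adapter class $\cG_n$ and returns a minimizer $f_n$ of
\begin{align*}
  S(f)=\sum_{i=1}^n(f(X_i)-Y_i)^2\qquad\text{over}\qquad \cF_n=\{f_g:g\in\cG_n\}.
\end{align*}
As usual, predictors are measurable, and the minimizer is assumed to exist and to be chosen measurably.

\section{Error Analysis of Empirical Caulking}\label{sec:analysis}

\paragraph{Assumption.}
We need one condition on the noise and one on the predictors.
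\begin{assumption}\label{asm}
  There are constants $\sigma,\Delta>0$, independent of $n$, such that:
  \begin{enumerate}
    \item[(i)] For $Q_X$-almost every $x$, we have $\E[e^{\lambda\xi}\mid X=x]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb{R}$.
    \item[(ii)] Every $f\in\cF_n$ satisfies $|f-f^*|\le\Delta$, $Q_X$-almost everywhere.
  \end{enumerate}
\end{assumption}
\citet{fukuchi2026caulking} assume (i) with $\xi$ independent of $X$, together with a bounded outcome set $\Omega$.
Their proof uses the latter condition as a common bound $F$ on $|f^*|$ and on all $|f|$, $f\in\cF_n$.
This gives (ii) with $\Delta=2F$.
Section~\ref{sec:example} also treats the reading in which only $Y$ is assumed to be bounded.

\paragraph{Complexity of $\cG$.}
The size of an adapter class is measured by how well classes with small covers approximate it.
\begin{definition}[$\beta$-complexity]\label{def:complex}
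  The class $\cG$ is $\beta$-complex if there are adapter classes $(\cG_J)_{J\ge1}$ and constants $c,c'>0$ such that, for all $J\ge1$ and $\delta>0$,
  \begin{align*}
    \ln N(\delta,\cG_J)\le cJ\polylog(J,1/\delta),\qquad
    \sup_{g^*\in\cG}\inf_{g\in\cG_J}\norm{g-g^*}_\infty\le c'J^{-\beta}.
  \end{align*}
\end{definition}

\paragraph{H\"older Continuity.}
The head is $\alpha$-H\"older continuous if, for some $C_\alpha>0$, we have $|g_h(z)-g_h(z')|\le C_\alpha\norm{z-z'}^\alpha$ for all $z,z'\in\cZ_o$.

\paragraph{Error Bound.}
Throughout, we abbreviate $r=2\alpha\beta/(2\alpha\beta+1)$.
\begin{theorem}\label{thm:main}
  Let $\alpha\in(0,1]$ and $\beta>0$.
  Assume that $g_h$ is $\alpha$-H\"older continuous, $\cG$ is $\beta$-complex, and $f^*$ is $(n^{-r/2},\cG)$-caulkable by $(g_h,g_e)$.
  Run empirical caulking with the class $\cG_J$, where $J=\lceil n^{1/(2\alpha\beta+1)}\rceil$.
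  Then, under Assumption~\ref{asm},
  \begin{align*}
    \E[E_Q(f_n)]\le Cn^{-r}\polylog(n),
  \end{align*}
  where $C$ depends only on $\alpha,C_\alpha,\sigma,\Delta$ and the constants in Definition~\ref{def:complex}.
  Under Assumption~\ref{asm}(i) alone, the same bound holds for $\E[R_\Delta(f_n)]$, for every fixed $\Delta>0$.
\end{theorem}
The main theorem of \citet{fukuchi2026caulking} assumes $(n^{-r},\cG)$-caulkability.
Since $n^{-r}\le n^{-r/2}$, it is contained in Theorem~\ref{thm:main}.
Their scaling conclusion follows by letting the pre-trained model depend on the source sample size $m$.
\begin{corollary}\label{cor:scaling}
  Let $0\le\gamma_m\le r/2$ and $\beta_m=\beta-\gamma_m$.
  Assume that the $m$th pre-trained model has an $\alpha$-H\"older head and makes $f^*$ $(n^{-r+\gamma_m},\cG^{(m)})$-caulkable for a $\beta_m$-complex class $\cG^{(m)}$.
  Under Assumption~\ref{asm}, empirical caulking with $J=\lceil n^{1/(2\alpha\beta_m+1)}\rceil$ satisfies
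  \begin{align*}
    \E[E_Q(f_n)]\le Cn^{-\frac{2\alpha\beta_m}{2\alpha\beta_m+1}}\polylog(n).
  \end{align*}
  The bound is uniform in $m$ if the constants in the hypotheses are.
\end{corollary}
In particular, the exponent tends to $-r$ when $\gamma_m\to0$.

\subsection{Example: Unbounded Adapter Classes}\label{sec:example}
This subsection explains the role of Assumption~\ref{asm}(ii), and is not used in the proof of Theorem~\ref{thm:main}.
Suppose that we know only that $Y$ lies in a bounded set $\Omega$, and let $I=[\inf\Omega,\sup\Omega]$.
\begin{proposition}\label{prop:bounded}
  In Theorem~\ref{thm:main}, replace Assumption~\ref{asm}(ii) by $Y\in\Omega$.
  \begin{enumerate}
    \item[(a)] If $\norm{g}_\infty<\infty$ for each $g\in\cG$, and $\cG_J\subseteq\cG$ for all $J$, then Assumption~\ref{asm}(ii) holds automatically, and so does the error bound.
    \item[(b)] In every case, the error bound holds for $f_n$ clipped to $I$ after training.
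    \item[(c)] Without clipping or a further condition on $\cG_J$, it can happen that $\E[E_Q(f_n)]\ge1/8$ for all $n$.
  \end{enumerate}
\end{proposition}
The inclusion in (a) appears in the original description of empirical caulking, although Definition~\ref{def:complex} does not require it.
Part (c) shows that, once it is dropped, some bound on the predictors is needed for the theorem to be true.

\section{Extension to Classification}

\paragraph{Setup.}
Let $Y\in\{0,1\}$, so that $f^*(x)=Q(Y=1\mid X=x)$.
The excess error of a classifier $h$ is $\mathcal{E}_Q(h)=Q(h(X)\ne Y)-Q(h^*(X)\ne Y)$, where $h^*=\mathbf{1}\{f^*>1/2\}$.

\paragraph{Algorithm.}
The learner fits $f_n$ by empirical caulking and returns $h_n=\mathbf{1}\{f_n>1/2\}$.

\paragraph{Error analysis.}
The noise $Y-f^*(X)$ now generally depends on $X$, which Assumption~\ref{asm}(i) permits.
We recover the classification theorem of \citet{fukuchi2026caulking}, with no bound on the fitted scores.
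\begin{theorem}\label{thm:cls}
  Let $Y\in\{0,1\}$, and retain the hypotheses of Theorem~\ref{thm:main} other than Assumption~\ref{asm}. Then
  \begin{align*}
    \E[\mathcal{E}_Q(h_n)]\le Cn^{-\frac{\alpha\beta}{2\alpha\beta+1}}\polylog(n).
  \end{align*}
\end{theorem}

\section{Proof of the Error Bound}\label{sec:proof}
This section contains the entire proof of Theorem~\ref{thm:main}.
We first bound the capped error of least squares over any class with a finite cover.

\begin{theorem}\label{thm:general}
  Suppose that Assumption~\ref{asm}(i) holds, and let $B\ge2\sigma$.
  Let $f_n$ minimize $S$ over a class $\cF$, and let $u_1,\dots,u_N$ be fixed predictors with $\min_k\norm{f-u_k}_\infty\le B/n$ for every $f\in\cF$.
  Then
  \begin{align*}
    \E[R_B(f_n)]\le 6\inf_{f\in\cF}E_Q(f)+\frac{B^2(3\ln N+9)}{n}.
  \end{align*}
\end{theorem}

\begin{proof}
  Dividing $Y$, $f^*$, and all predictors by $B$, we may assume $B=1$ and $\sigma\le1/2$. Write $R=R_1$.

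  \emph{Step 1: one exponential moment.}
  Fix a predictor $u$ and put $d=u(X)-f^*(X)$, so that $(f^*(X)-Y)^2-(u(X)-Y)^2=2d\xi-d^2$. We have
  \begin{align}
    \E\, e^{2d\xi-d^2}\;\le\;\E\, e^{-d^2/2}\;\le\;1-R(u)/3\;\le\; e^{-R(u)/3}. \label{eq:moment}
  \end{align}
  The first inequality is Assumption~\ref{asm}(i) with $\lambda=2d$.
  The second holds because $e^{-t/2}\le 2/(2+t)\le1-\min\{t,1\}/3$ for $t\ge0$.
  By independence of the observations,
  \begin{align*}
    W(u)=\exp\Bigl(\frac n3R(u)+S(f^*)-S(u)\Bigr)\qquad\text{satisfies}\qquad \E\, W(u)\le1.
  \end{align*}

  \emph{Step 2: rounding.}
  Fix $f\in\cF$ with $E_Q(f)<\infty$.
  For a given sample, choose $u\in\{u_1,\dots,u_N\}$ with $\norm{u-f_n}_\infty\le1/n$.
  Since $t\mapsto\min\{t^2,1\}$ is $2$-Lipschitz, and $(a+b)^2\le(1+\frac1n)a^2+(n+1)b^2$, we have
  \begin{align*}
    R(f_n)\le R(u)+\frac2n,\qquad S(u)\le\Bigl(1+\frac1n\Bigr)S(f_n)+2\le\Bigl(1+\frac1n\Bigr)S(f)+2.
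  \end{align*}
  Combining these with the identity $\frac n3R(u)=\ln W(u)+S(u)-S(f^*)$ gives, for every sample,
  \begin{align}
    \frac n3R(f_n)\;\le\;\ln\sum_{k=1}^NW(u_k)+\Bigl(1+\frac1n\Bigr)S(f)-S(f^*)+\frac83. \label{eq:pathwise}
  \end{align}

  Now take expectations.
  By Jensen's inequality and Step~1, the first term on the right contributes at most $\ln N$.
  With $v=\E\xi^2\le\sigma^2\le1/4$, we have $\E S(f^*)=nv$ and $\E S(f)=n(v+E_Q(f))$.
  Hence $\frac n3\E[R(f_n)]\le\ln N+(n+1)E_Q(f)+3$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $B=\max\{\Delta,2\sigma\}$.
  H\"older continuity gives $\norm{f_g-f_{g'}}_\infty\le C_\alpha\norm{g-g'}_\infty^\alpha$ for any two adapters.
  Since $J^{-\alpha\beta}\le n^{-r/2}$, the triangle inequality yields
  \begin{align*}
    \inf_{f\in\cF_n}E_Q(f)\le\bigl(n^{-r/2}+C_\alpha(c'J^{-\beta})^\alpha\bigr)^2=O(n^{-r}).
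  \end{align*}
  Next, take a minimal cover of $\cG_J$ by balls of radius $\delta=\frac12(B/(C_\alpha n))^{1/\alpha}$, and pick a member $g_k$ of $\cG_J$ in each ball.
  The predictors $u_k=f_{g_k}$ cover $\cF_n$ to within $B/n$.
  As $J\le2n^{1-r}$, their number $N$ satisfies
  \begin{align*}
    \frac{\ln N}{n}\le\frac{cJ\polylog(J,1/\delta)}{n}=O\bigl(n^{-r}\polylog(n)\bigr).
  \end{align*}
  Theorem~\ref{thm:general} therefore gives $\E[R_\Delta(f_n)]\le\E[R_B(f_n)]\le Cn^{-r}\polylog(n)$.
  Finally, $R_\Delta(f_n)=E_Q(f_n)$ under Assumption~\ref{asm}(ii).
\end{proof}

\begin{remark}
  The two stages of the original proof correspond to the first two inequalities in \eqref{eq:moment}: one averages over the noise, and the other over the design.
  Both averages are taken for a single observation and a fixed predictor.
  Consequently, the empirical distance between $f_n$ and $f^*$ never has to be estimated, and we sum over the cover only once, in \eqref{eq:pathwise}.
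\end{remark}

\section{Conclusion}
The error bound for empirical caulking follows from the moment bound \eqref{eq:moment} and the deterministic inequality \eqref{eq:pathwise}.
The proof also separates the roles of the hypotheses.
Sub-Gaussian noise and a finite cover control the capped error, the H\"older head transfers the complexity of the adapters to the predictors, and boundedness serves only to remove the cap.

\paragraph{Open question.}
Step~1 requires the cover to be fixed before the sample is drawn.
Definition~\ref{def:complex} provides such a cover, but adapters with unrestricted weights may admit only empirical covers.
We do not know an equally short proof for that setting.

\appendix

\section{Missing Proofs}\label{sec:missing}

\subsection{Proof of Corollary~\ref{cor:scaling}}
\begin{proof}
  Since $\gamma_m\le r/2<\beta$, we have $0<\beta_m\le\beta$, and thus $r_m=2\alpha\beta_m/(2\alpha\beta_m+1)\le r$.
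  It follows that $n^{-r+\gamma_m}\le n^{-r/2}\le n^{-r_m/2}$.
  Apply Theorem~\ref{thm:main} with $\beta_m$ in place of $\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}
\begin{proof}
  Let $\Delta_\Omega>0$ be an upper bound on the length of $I$. Since $f^*(X)=\E[Y\mid X]$, we have $f^*\in I$ almost everywhere.

  (a) The class $\cG_1$ has a finite cover and its members have finite norm, so it is bounded.
  Every member of $\cG$ is at distance at most $c'$ from $\cG_1$. Hence $M=\sup_{g\in\cG}\norm{g}_\infty<\infty$.
  By caulkability, some $g\in\cG$ satisfies $\norm{f_g-f^*}_{L^2(Q_X)}\le2$.
  There is therefore a point $x_0$ with $f^*(x_0)\in I$ and $|f_g(x_0)-f^*(x_0)|\le2$.
  For every $f\in\cF_n$ and almost every $x$,
  \begin{align*}
    |f(x)-f^*(x)|\le|f(x)-f_g(x_0)|+2+|f^*(x_0)-f^*(x)|\le C_\alpha(2M)^\alpha+2+\Delta_\Omega.
  \end{align*}
  The right-hand side does not depend on $n$.

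  (b) The clipped predictor $\bar f_n$ satisfies $|\bar f_n-f^*|\le\min\{|f_n-f^*|,\Delta_\Omega\}$ almost everywhere.
  Thus $E_Q(\bar f_n)\le R_{\Delta_\Omega}(f_n)$, and the last assertion of Theorem~\ref{thm:main} applies.

  (c) Let $X$ be uniform on $[0,1]$, let $Y=\xi$ be an independent uniform sign, and let $g_e$ and $g_h$ be identity maps. Then $f^*=0$ and $\alpha=1$.
  Set $p=\frac12J^{-(2\beta+1)}$, and let $w_J$ equal $p^{-1/2}$ on $[0,p]$ and $p$ elsewhere.
  The class $\cG=\{0\}$ is $\beta$-complex with $\cG_J=\{0,w_J\}$, and the caulking error is zero.
  The prescribed $J$ satisfies $np\le1/2$, so with probability at least $1/2$ no $X_i$ falls in $[0,p]$.
  Independently, $\sum_i\xi_i\ge1$ with probability at least $1/4$.
  When both events occur,
  \begin{align*}
    S(w_J)-S(0)=np^2-2p\sum_{i=1}^n\xi_i<0,
  \end{align*}
  so $f_n=w_J$. Since $E_Q(w_J)\ge1$, we obtain $\E[E_Q(f_n)]\ge1/8$.
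\end{proof}

\subsection{Proof of Theorem~\ref{thm:cls}}
\begin{proof}
  Hoeffding's lemma states that a centered random variable $Z$ with values in an interval of length one satisfies $\E e^{\lambda Z}\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb{R}$~\citep{hoeffding1963}.
  Applied conditionally on $X$, it gives Assumption~\ref{asm}(i) with $\sigma=1/2$.
  Wherever $h_n\ne h^*$, the value $1/2$ lies between $f_n$ and $f^*$, so $|f^*-1/2|\le\min\{|f_n-f^*|,1\}$.
  Therefore,
  \begin{align*}
    \E[\mathcal{E}_Q(h_n)]=\E\int_{\{h_n\ne h^*\}}|2f^*-1|\,dQ_X\le2\sqrt{\E[R_1(f_n)]}
  \end{align*}
  by the Cauchy--Schwarz inequality.
  The last assertion of Theorem~\ref{thm:main}, with $\Delta=1$, completes the proof.
\end{proof}

\end{document}
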